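\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Robust and efficient testing in bent line regression\\ with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Li gave an asymptotic representation of a Wilcoxon CUSUM process for detecting a change point in bent line regression with a fixed number of covariates. We construct a CUSUM process with the same leading term for every design whose dimension $p$ and largest leverage $h$ satisfy $h\log p\to0$. For balanced designs this means $p\log p=o(n)$. The errors need not be symmetric or have any moments. For Lipschitz error densities the remainder is $O_P(\sqrt h)$. With an estimated score, the process attains the information bound for every density with finite Fisher information. The construction combines four null fits so that any two residuals being compared have exactly the same null distribution. We show that the leverage condition, the remainder rate and the efficient drift are sharp over all procedures, and that the original process can diverge under the null hypothesis when $p\asymp n^a$ with $a>1/2$.
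\end{abstract}

\section{Introduction}

In many studies the slope of a response with respect to one variable changes at an unknown threshold. Bent line regression describes this by two line segments that meet at a change point. The change point can be estimated, for example by the method of Muggeo (2003), only if it exists, so an analysis usually begins with a test. In observational data the test has to adjust for other covariates, such as site effects or spline terms for confounders. These can be numerous, and the errors are often skewed and heavy-tailed.

Zhang and Li (2016), building on Qu (2008), proposed a weighted CUSUM of the Wilcoxon scores of the null residuals. Their main result, Theorem 2.1, writes this process under local alternatives as a sum of independent terms, a drift and an $o_P(1)$ remainder. It assumes a fixed number of covariates and a positive error density with bounded derivative. Other kink tests, such as those of Hansen (2017) for least squares and Zhong et al.\ (2022) for quantiles, also keep the dimension fixed. Slab\'y (2001) studied rank tests for gradual changes in a location model.

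Robust regression in growing dimension goes back to Huber (1973) and Portnoy (1985). For general fixed designs with largest leverage $h$, Mammen (1989) expanded smooth M-estimators under $hn^{1/3}(\log n)^{2/3}\to0$. For skewed errors these expansions contain a bias, already noticed by Huber, which can be of order $p/\sqrt n$ standard errors. Lei et al.\ (2018) allow $p$ proportional to $n$, with a strongly convex loss, light-tailed errors and further design conditions, and they centre the estimator at its own mean. For rank regression, Tu et al.\ (2026) obtain a Bahadur representation whose remainder is negligible for sub-Gaussian covariates when $(p\log n)^3=o(n)$. The permutation tests of Lei and Bickel (2021) and Guan (2024) control the level with many covariates, and Cho and Li (2026) give detection rates for high-dimensional regression changes under weak moment conditions. These last results do not provide efficient local power.

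In this article we obtain the representation of Zhang and Li under the condition $h\log p\to0$, for a modified process. Some modification is unavoidable, because their process suffers from the bias just described. We also find the optimal order of the remainder, weaken the condition on the error density to square integrability, and raise the Wilcoxon drift to the information bound without knowing the density.

The main new step is to remove the bias exactly, for every score function. Null fits computed from paired differences have symmetric estimation errors, whatever the error law. From four independent fits of this kind we build, for each two observations, two residuals with the same null distribution. Several ingredients are borrowed. Sample splitting and kernel score estimation follow Bickel (1982) and Schick (1987), and Newey and Robins (2018) use several independent nuisance fits. Half-differences imitate estimation errors in half-sample replication (McCarthy, 1969). Blurring each of two measurements by the noise of the other is known in imaging as cross-convolution (Yuan and Akerlof, 2008). Our analysis of the null fits is in the spirit of the leave-one-out arguments of Lei et al.\ (2018).

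Section 2 presents the process, its representation and the test. Section 3 gives the negative results, and Section 4 discusses what remains open. The proofs are in the appendices.

\section{Methodology}

\subsection{Bent line regression with many covariates}

We work with the local alternative model
\begin{equation}\label{model}
Y_i=\xi^\top W_i+n^{-1/2}\gamma(Z_i-\tau_0)_++e_i,\qquad i=1,\dots,n,
\end{equation}
and test $H_0:\gamma=0$. The vector $W_i\in\mathbb R^p$ contains the constant $1$, the threshold variable $Z_i$ and all other covariates. The design is deterministic and may change with $n$; random designs are covered by conditioning. The coefficient $\xi$ is unrestricted, and $\tau_0$ lies in a compact interval $\Gamma$. The errors are independent with common distribution function $F$ and density $f$.

Let $W$ be the design matrix, $H=(h_{ij})$ its hat matrix, $M=I-H$ and $h=\max_ih_{ii}$. Then $h\ge p/n$, and we call the design balanced if $h=O(p/n)$. Put
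\[
g_i(\tau)=(Z_i-\tau)I(Z_i\le\tau),\qquad c(\tau)=Mg(\tau),\qquad K_n(\tau,\tau')=n^{-1}c(\tau)^\top c(\tau').
\]
The process of Zhang and Li is
\begin{equation}\label{ZL}
R_n(\tau)=\frac1{\sqrt n}\sum_{i=1}^n\sqrt{12}\Big(\frac{\mathrm{rank}_i}{n+1}-\frac12\Big)g_i(\tau),
\end{equation}
where $\mathrm{rank}_i$ is the rank of the $i$th residual of the Wilcoxon fit under $H_0$.

\subsection{A CUSUM process without bias}

Let $x_i\in\mathbb R^{p-1}$ be the nonconstant part of $W_i$, centred at its sample mean, and let $\beta$ be the corresponding part of $\xi$. We take $n=2N$; if $n$ is odd, the last observation is dropped.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item[(i)] Draw a uniform permutation $\pi$ of $\{1,\dots,N\}$, and pair observation $l$ with $l'=N+\pi(l)$. Assign the pairs independently and uniformly to six folds, numbered modulo 6. Fold $k$ has pairs $J_k$, observations $I_k$ and size $m_k=|I_k|$.

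\item[(ii)] With $v_l=x_l-x_{l'}$, compute the null fits
\[
\wh\beta_k=\arg\min_\beta\sum_{l\in J_k}\log\cosh(Y_l-Y_{l'}-v_l^\top\beta).
\]
If the $v_l$ of some fold do not span $\mathbb R^{p-1}$, set $\wh R_n=0$ and stop.

\item[(iii)] From the residuals $\wh e_j=Y_j-x_j^\top\wh\beta_k$, $j\in I_k$, compute one of the scores $\wh\psi_k$ listed below.

\item[(iv)] For $i,j\in I_k$, put
\begin{align*}
r_{ij}&=Y_i-\tfrac12x_i^\top(\wh\beta_{k+1}+\wh\beta_{k+2})-\tfrac12x_j^\top(\wh\beta_{k+3}-\wh\beta_{k+4}),\\
r'_{ij}&=Y_j-\tfrac12x_i^\top(\wh\beta_{k+1}-\wh\beta_{k+2})-\tfrac12x_j^\top(\wh\beta_{k+3}+\wh\beta_{k+4}).
\end{align*}

\item[(v)] Let $c^k(\tau)$ be the least squares residual of $g(\tau)$ on $W$ within fold $k$, and define
\begin{equation}\label{stat}
\wh R_n(\tau)=\frac1{\sqrt n}\sum_{k=1}^6\frac1{2m_k}\sum_{i,j\in I_k}
\{c_i^k(\tau)-c_j^k(\tau)\}\{\wh\psi_{k+5}(r_{ij})-\wh\psi_{k+5}(r'_{ij})\}.
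\end{equation}
\end{enumerate}

To define the scores, let $\wh F_k$ be the empirical distribution function of the $\wh e_j$, $j\in I_k$. Let $\varkappa$ be the standard logistic density, $\omega=h^{1/10}$, $\varkappa_\omega(x)=\varkappa(x/\omega)/\omega$, and $\wh f_k(x)=m_k^{-1}\sum_{j\in I_k}\varkappa_\omega(x-\wh e_j)$.
\begin{enumerate}
\item[(a)] The \emph{Wilcoxon score} is $\wh\psi_k=\sqrt{12}(\wh F_k-1/2)$.
\item[(b)] The \emph{smoothed Wilcoxon score} is $\wh\psi_k(x)=\sqrt{12}(\int_{-\infty}^x\wh f_k-1/2)$.
\item[(c)] The \emph{adaptive score} is $\wh\psi_k=\wt\psi_k/\wh{\mathcal I}_k^{1/2}$, where $\wt\psi_k=-\wh f_k'/(\wh f_k+\omega)$ and $\wh{\mathcal I}_k=m_k^{-1}\sum_{j\in I_k}\wt\psi_k(\wh e_j)^2$. It is set to zero if $\wh{\mathcal I}_k=0$.
\end{enumerate}
In each case $\wh R_n$ is unchanged when a vector $W\xi$ is added to $Y$. All results on $\wh R_n$ are therefore uniform in $\xi$.

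\medskip\noindent\textit{Remark 1.}
Given the split, under $H_0$, the errors $\wh\beta_k-\beta$ are independent and symmetric, because the differences $e_l-e_{l'}$ are. Reversing the signs of the errors of $\wh\beta_{k+2}$ and $\wh\beta_{k+4}$, and exchanging $e_i$ with $e_j$, turns $r_{ij}$ into $r'_{ij}$. So these two residuals have the same law. Given its score function, each summand of \eqref{stat} has mean exactly zero, for every $n$ and $f$. The weights in \eqref{stat} also cancel the term that is linear in the estimation errors.

\subsection{Testing for a change point}

The regularity conditions (A1)--(A4) are listed in Appendix A. Apart from bounds on $\gamma$ and $n^{-1}\sum Z_i^2$, and a condition that every fixed density satisfies, they require only $h\log p\to0$. We write $\mathcal I(f)=\int f'^2/f$ for the Fisher information of an absolutely continuous density.

\begin{theorem}\label{main}
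Under model \eqref{model} and conditions (A1)--(A4),
\begin{equation}\label{rep}
\wh R_n(\tau)=\frac1{\sqrt n}\sum_{i=1}^n\psi(e_i)c_i(\tau)+q_n(\tau)+\rho_n(\tau),
\qquad q_n(\tau)=-\lambda\gamma K_n(\tau,\tau_0),
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] The Wilcoxon score is used, and $f$, which may depend on $n$, has a bounded Lipschitz constant. Then $\psi=\sqrt{12}(F-1/2)$, $\lambda=\sqrt{12}\int f^2$, and $\sup_\Gamma|\rho_n|=O_P(\sqrt h)$.
\item[(b)] The smoothed Wilcoxon score is used, and $f$ is fixed with $\int f^2<\infty$. Then $\psi$ and $\lambda$ are as in (a), and $\sup_\Gamma|\rho_n|=o_P(1)$.
\item[(c)] The adaptive score is used, and $f$ is fixed with $\mathcal I(f)<\infty$. Then $\psi=-\mathcal I(f)^{-1/2}f'/f$, $\lambda=\mathcal I(f)^{1/2}$, and $\sup_\Gamma|\rho_n|=o_P(1)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Remark 2.}
For a model with intercept, the conditions of Zhang and Li give fixed $p$, $h\to0$ and Lipschitz $f$, so case (a) covers their setting. Their weights are the population version of $c_i(\tau)$. The drift printed in their arXiv version uses one symbol for $\tau$ and $\tau_0$. It agrees with the limit of $q_n$ at $\tau=\tau_0$, up to sign, and \eqref{rep} gives the drift at every $\tau$. The condition in (b) is exactly what makes the Wilcoxon drift finite.

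\medskip
The covariance $K_n$ is known, so critical values for $\wh T_n=\sup_\Gamma|\wh R_n|$ depend on the design alone.

\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item[(i)] With independent $N(0,1)$ variables $\zeta_i$, let $G_n(\tau)=n^{-1/2}\sum_i\zeta_ic_i(\tau)$.
\item[(ii)] Reject $H_0$ if $\wh T_n$ exceeds the $1-\alpha$ quantile of $\sup_\Gamma|G_n|$. This quantile can be simulated to any accuracy.
\end{enumerate}

\begin{theorem}\label{test}
In each case of Theorem \ref{main}, if $\liminf_n\sup_\Gamma K_n(\tau,\tau)>0$, then
\[
\sup_t\Big|P(\wh T_n\le t)-P\big(\sup_\Gamma|G_n+q_n|\le t\big)\Big|\to0 .
\]
In particular, the size of the test tends to $\alpha$.
\end{theorem}

The next theorem shows that the drift in case (c) is the largest possible. We say that tests $\phi_n$ have asymptotic level $\alpha$ if $\limsup_n\sup_\xi\E_{\xi,0}\phi_n\le\alpha$, where the subscripts are the values of $(\xi,\gamma)$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

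\begin{theorem}\label{eff}
In case (c), let $\gamma\neq0$ and $\liminf_nK_n(\tau_0,\tau_0)>0$. All tests of asymptotic level $\alpha$, including those that use $f$, $\gamma$ and $\tau_0$, satisfy
\[
\inf_\xi\E_{\xi,\gamma}\phi_n\le\Phi\Big(|\gamma|\sqrt{\mathcal I(f)K_n(\tau_0,\tau_0)}-z_\alpha\Big)+o(1).
\]
The bound is attained by rejecting when $-\mathrm{sgn}(\gamma)\wh R_n(\tau_0)>z_\alpha K_n(\tau_0,\tau_0)^{1/2}$.
\end{theorem}

\noindent\textit{Remark 3.}
By Theorem \ref{test}, the supremum test with the adaptive score has Pitman efficiency $\mathcal I(f)/\{12(\int f^2)^2\}\ge1$ relative to the Wilcoxon version. This ratio is $4/3$ for Gumbel errors and $\pi^2/6$ for Cauchy errors.

\section{Sharpness}

We first show that Theorem \ref{main} is false for the process \eqref{ZL}, even for a smooth density and a balanced orthogonal design.

\begin{theorem}\label{fail}
Let $1/2<a<1$ and $F(x)=\exp(-e^{-x})$. Along a sequence of sample sizes there are designs with $|Z_i|\le1$, $p\asymp n^a$ and $h\sim2p/n$ for which, under $H_0$,
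\[
R_n(0)=\Big(\frac{\sqrt3}{36}+o_P(1)\Big)\frac p{\sqrt n}.
\]
In particular, $R_n(0)\to\infty$ in probability.
\end{theorem}

Next, if $h\log p$ does not tend to zero, a local kink may be invisible to every test.

\begin{theorem}\label{lev}
Let $m=m_n\to\infty$ be integers with $m=O(\log n)$, and let $\tau_0=0$. There are designs with
\[
|Z_i|\le1,\qquad p\sim\frac n{2m},\qquad h\sim\frac1m,\qquad K_n(0,0)\to\frac1{36},
\]
and densities $f_n$ satisfying (A3), $\|f_n'\|_\infty\le1$ and $\mathcal I(f_n)\le1$, such that all tests of asymptotic level $\alpha$ have
\[
\limsup_n\inf_\xi\E_{\xi,\gamma}\phi_n\le\alpha\qquad\text{for every fixed }\gamma .
\]
If $m=o(\log n)$, the density can be taken independent of $n$.
\end{theorem}

In these designs $h\log p\sim(\log n)/m$. A process satisfying \eqref{rep} uniformly in $\xi$ would give a test with power above $\alpha$. Hence, for the densities of case (a), no procedure can relax (A4) to $h\log p\le\epsilon$, however small $\epsilon>0$ is. For fixed densities, no procedure can allow $h\log p$ to diverge, however slowly.

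The last result concerns the remainder.

\begin{theorem}\label{rate}
Let the errors be $N(0,1)$, $\gamma=0$ and $\psi=\sqrt{12}(\Phi-1/2)$. For any design and any $\tau$, put $\ell^2=n^{-1}\sum_ih_{ii}c_i(\tau)^2$. Every statistic $S$, possibly randomized, that is invariant under $Y\mapsto Y+W\xi$ satisfies
\[
P\Big(\Big|S-n^{-1/2}\sum_i\psi(e_i)c_i(\tau)\Big|\ge c_*\ell\Big)\ge c_*,
\]
where $c_*>0$ is an absolute constant.
\end{theorem}

If $\min_ih_{ii}\asymp h$ and $K_n(\tau,\tau)\asymp1$, then $\ell\asymp\sqrt h$. The rate in Theorem \ref{main}(a) is thus optimal among invariant statistics on every such design.

\section{Discussion}

Up to $p=o(n/\log n)$ on balanced designs, neither the nuisance covariates nor an unknown skewed error law prevents efficient inference on a kink. Lemma \ref{general} gives a finite-sample bound for arbitrary estimated scores, so other rank or M-scores can be treated in the same way.

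The method has costs. It depends on a random split, and it needs $O(n^2)$ score evaluations. We have not studied its finite-sample accuracy, for which the scale of the $\log\cosh$ loss and the bandwidth will matter. Theorem \ref{eff} concerns the process at each $\tau_0$, and does not say that the supremum is the best way to combine locations. Finally, our results leave open the case of one fixed density with $h\log p$ tending to a positive constant.

\appendix
\section*{Appendix A}

This appendix proves the results of Section 2.

\medskip\noindent\textit{Regularity conditions.} There is a constant $C_0$ such that:
\begin{description}
\item[(A1)] $W$ has rank $p$, its columns include $1$ and $Z$, and $n^{-1}\sum_iZ_i^2\le C_0$.
\item[(A2)] $\Gamma$ is a fixed compact interval, $\tau_0\in\Gamma$, and $|\gamma|\le C_0$.
\item[(A3)] $P(|e_1-e_2|\le1)\ge1/C_0$.
\item[(A4)] $h\log p\to0$.
\end{description}

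Positive constants $c,C$ depend only on $C_0$, $\Gamma$ and a bound for $|\lambda|$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_f$ is the norm of $L^2(f)$. We use three known inequalities.
\begin{description}
\item[(I1)] (Tropp, 2012, Theorem 1.1.) Let $A$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, with $\E A\succeq sI$. Then $P\{A\not\succeq(s/2)I\}\le de^{-s/(8B)}$.
\item[(I2)] (Mackey et al., 2014, Corollary 10.3.) Let $A_{ij}$, $1\le i,j\le N$, be symmetric $d\times d$ matrices with sum zero and norms at most $B$. Put $s^2=N^{-1}\|\sum_{ij}A_{ij}^2\|$. For a uniform permutation $\pi$,
\[
P\Big\{\lambda_{\max}\Big(\sum_iA_{i\pi(i)}\Big)\ge t\Big\}\le d\exp\{-t^2/(12s^2+4\sqrt2Bt)\}.
\]
\item[(I3)] (Boucheron et al., 2013, Theorems 3.1 and 5.3.) Let $Q$ be a function of independent uniform signs $\sigma$. Let $\sigma^l$ have the $l$th sign reversed, and put $V=\sum_l\{Q(\sigma^l)-Q(\sigma)\}^2$. Then $\mathrm{Var}\,Q\le\E V/4$. If $V\le v$ everywhere, then $P(|Q-\E Q|>t)\le2e^{-t^2/v}$.
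\end{description}

By invariance we may assume $\xi=0$ and $\sum_ix_ix_i^\top=I$. The vectors $w_i=(n^{-1/2},x_i^\top)^\top$ then satisfy $\sum_iw_iw_i^\top=I$ and $\|w_i\|^2=h_{ii}$. Also $\|v_l\|^2\le4h$ and $\sum_lv_lv_l^\top\preceq2I$.

Let $\mu_i=n^{-1/2}\gamma(Z_i-\tau_0)_+$. Every vector $y$ in the column space of $W$ has $\|y\|_\infty\le\sqrt h\|y\|$. Applying this to $Z-\tau1$ and $Hg(\tau)$ gives, uniformly on $\Gamma$,
\begin{equation}\label{basic}
\|\mu\|\le C,\qquad\|\mu\|_\infty\le C\sqrt h,\qquad\|g(\tau)\|\le C\sqrt n,\qquad\|c(\tau)\|_\infty\le C\sqrt{nh}.
\end{equation}
Since $M\mu=-n^{-1/2}\gamma c(\tau_0)$, the first two terms on the right of \eqref{rep} sum to
\begin{equation}\label{lead}
u^\top M\{\psi(e)+\lambda\mu\},\qquad u=g(\tau)/\sqrt n,
\end{equation}
where $\psi$ acts coordinatewise. Dropping observation $n$ replaces $M$ by $M-M\iota\iota^\top M/(1-h_{nn})$, with $\iota$ the $n$th basis vector. The leverages remain at most $h/(1-h)$, and by \eqref{basic} the change in \eqref{lead} is uniformly $O_P(\sqrt h)$. We may therefore assume that $n$ is even. Since $p\ge2$, (A4) gives $h\to0$, and we assume throughout that $h$ is below a small constant.

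Write $\varepsilon_l=e_l-e_{l'}$ and $\nu_l=\mu_l-\mu_{l'}$. Call pair $l$ \emph{good} if $|\varepsilon_l|\le1$.

\begin{lemma}\label{split}
With probability at least $1-Cpe^{-c/h}$, every fold satisfies
\begin{equation}\label{gram}
\sum_{i\in I_k}w_iw_i^\top\succeq\frac I{12},\qquad
\sum_{l\in J_k\ \mathrm{good}}v_lv_l^\top\succeq\frac I{24C_0}.
\end{equation}
The first inequality implies $m_k\ge n/12$.
\end{lemma}

\begin{proof}
The first inequality follows from (I1), applied to the independent fold labels given $\pi$. Its first diagonal entry bounds $m_k$.

For the second, let $\bar x=N^{-1}\sum_{i\le N}x_i$, $y_i=x_i-\bar x$ and $y_j'=x_{N+j}+\bar x$. Both families sum to zero and have norms at most $2\sqrt h$, and
\[
\sum_iy_iy_i^\top+\sum_jy_j'y_j'^\top+2N\bar x\bar x^\top=I.
\]
Put $A_{ij}=y_iy_j'^\top+y_j'y_i^\top$. As $v_l=y_l-y'_{\pi(l)}+2\bar x$, we have $\sum_lv_lv_l^\top\succeq I-\sum_lA_{l\pi(l)}$. The $A_{ij}$ sum to zero, $\|A_{ij}\|\le8h$, and $A_{ij}^2\preceq8h(y_iy_i^\top+y_j'y_j'^\top)$. So $s^2\le8h$ in (I2), and $\sum_lv_lv_l^\top\succeq I/2$ with probability at least $1-pe^{-c/h}$. Given $\pi$, the events that pair $l$ is good and lies in fold $k$ are independent, each with probability at least $1/(6C_0)$. Now apply (I1).
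\end{proof}

\begin{lemma}\label{pilot}
Fix a fold $k$. Condition on the split and on values of $|\varepsilon_l|$, $l\in J_k$, for which \eqref{gram} holds for this fold. Let $\sigma$ be the vector of signs of these $\varepsilon_l$. There are vectors $\delta(\sigma)$ and $\delta^\mu(\sigma)$ such that:
\begin{enumerate}
\item[(i)] $\delta(-\sigma)=-\delta(\sigma)$;
\item[(ii)] the increments $\Delta_l=\delta(\sigma^l)-\delta(\sigma)$ satisfy $\|\Delta_l\|\le C\sqrt h$ and $\sum_l\Delta_l\Delta_l^\top\preceq CI$ for all $\sigma$, and $\E\delta\delta^\top\preceq CI$;
\item[(iii)] $\|\delta^\mu-\delta\|\le C$ for all $\sigma$, and $P(\wh\beta_k\ne\delta^\mu)\le Cpe^{-c/h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signs are independent and uniform. For a pair that is not good, let $\chi_l=\tanh$. For a good pair, let $\chi_l=\tanh$ on $[-2,2]$, continued linearly with slope $\tanh'(2)$. Each $\chi_l$ is odd, and $\chi_l'$ is 1-Lipschitz with values in $[0,1]$. In both cases,
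\[
|\chi_l(|\varepsilon_l|-t)-\chi_l(-|\varepsilon_l|-t)|\le2\quad\text{for all }t.
\]
Put $U_\sigma(d)=\sum_{l\in J_k}v_l\chi_l(\sigma_l|\varepsilon_l|-v_l^\top d)$. By \eqref{gram}, $-U_\sigma$ is the gradient of a $\kappa$-strongly convex function, with $\kappa=\tanh'(2)/(24C_0)$. Let $\delta(\sigma)$ be its unique zero. Oddness of the $\chi_l$ gives (i).

Since $U_{\sigma^l}(\delta+\Delta_l)=0$, we have $U_\sigma(\delta+\Delta_l)=a_lv_l$ with $|a_l|\le2$. Strong convexity gives $\|\Delta_l\|\le4\sqrt h/\kappa$. Let $A=-\nabla U_\sigma(\delta)\succeq\kappa I$ and $B_{jl}=(v_j^\top\Delta_l)^2$. By Taylor's formula,
\begin{equation}\label{incr}
A\Delta_l=-a_lv_l+\sum_j\theta_{jl}B_{jl}v_j,\qquad|\theta_{jl}|\le1/2.
\end{equation}
Let $D^2=\|\sum_l\Delta_l\Delta_l^\top\|$. The row sums of $B$ are at most $4hD^2$. Its column sums are at most $2\max_l\|\Delta_l\|^2\le32h/\kappa^2$. Hence $\|B\|\le\sqrt{128}\,hD/\kappa$. For a unit vector $y$, the vector $(y^\top A^{-1}v_j)_j$ has norm at most $\sqrt2/\kappa$. Multiply \eqref{incr} by $y^\top A^{-1}$, take the Euclidean norm over $l$, and maximize over $y$:
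\[
D\le\frac{\sqrt2}\kappa\Big(2+\frac{\|B\|}2\Big)\le\frac{2\sqrt2}\kappa+\frac{8h}{\kappa^2}D.
\]
For $h\le\kappa^2/16$ this gives $D\le4\sqrt2/\kappa$. As $\E\delta=0$, (I3) completes (ii).

Define $\delta^\mu$ like $\delta$, with $\varepsilon_l+\nu_l$ in place of $\varepsilon_l$ and the same functions $\chi_l$. Strong convexity gives $\kappa\|\delta^\mu-\delta\|\le\sqrt2\|\nu\|\le C$. By (ii) and (I3),
\[
P\Big(\max_l|v_l^\top\delta|>\tfrac12\Big)\le\sum_l2e^{-c/\|v_l\|^2}
\le Ce^{-c/(8h)}\sum_l\|v_l\|^2\le Cpe^{-c/(8h)}.
\]
Outside this event, every good pair has $|\varepsilon_l+\nu_l-v_l^\top\delta^\mu|\le3/2+C\sqrt h\le2$. Then $\delta^\mu$ solves the estimating equation of the strictly convex problem in Algorithm 1(ii), and so equals $\wh\beta_k$.
\end{proof}

\begin{lemma}\label{general}
Let $\E\psi(e_1)=0$, $\|\psi\|_f=1$ and $\lambda\in\mathbb R$. For each $k$, let a bounded function $\wh\psi_k$ and numbers $\eta_k,L_k\ge0$ be determined by the split and the data in fold $k$. Suppose that $\Psi_k(s)=\int\wh\psi_k(x+s)f(x)\,dx$ has an $L_k$-Lipschitz derivative, and that
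\begin{equation}\label{score}
|\Psi_k'(0)-\lambda|\le\eta_k,\qquad\|\wh\psi_k(\cdot+s)-\psi\|_f\le\eta_k+L_k|s|\quad\text{for all }s.
\end{equation}
Put $\eta=\max_k\eta_k$ and $L=\max_kL_k$. Then the remainder defined by \eqref{rep} satisfies, for all $t>0$,
\[
P\Big[\sup_\Gamma|\rho_n|>t\{\eta+(1+L)\sqrt h\}\Big]\le C/t+Cpe^{-c/h}.
\]
\end{lemma}

\begin{proof}
Fix $u\in\mathbb R^n$ and a fold $k$. Let $m=m_k$, let $H_k$ be the hat matrix within the fold, and put $b=(I-H_k)u_{I_k}$. Then
\begin{equation}\label{orth}
\sum_ib_i=0,\qquad\sum_ib_ix_i=0,\qquad\|b\|\le\|u\|.
\end{equation}
For arrays indexed by $I_k\times I_k$, write $\langle A\rangle=m^{-1}\sum_{ij}A_{ij}$, with products taken entrywise. The array $B_{ij}=b_i-b_j$ has $\langle B^2\rangle=2\|b\|^2$.

In Steps 1--3 we condition on the split, on the data in fold $k+5$, and on the $|\varepsilon_l|$ in folds $k+1,\dots,k+4$. We assume \eqref{gram} for these four folds. In these steps $\wh\psi,\Psi,\eta,L$ refer to fold $k+5$.

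Stack the vectors of Lemma \ref{pilot} for the four folds as $\delta=(\delta_1,\dots,\delta_4)$ and $\delta^\mu$. The bounds in (ii) and the bound on $\|\delta^\mu-\delta\|$ hold for the stacked vectors. Define
\[
z_{ij}=-\tfrac12(x_i,x_i,x_j,-x_j),\qquad z'_{ij}=-\tfrac12(x_i,-x_i,x_j,x_j).
\]
For every vector $d$,
\begin{equation}\label{z}
\|z_{ij}\|^2\le h,\qquad\langle(z^\top d)^2\rangle\le\|d\|^2,\qquad\E(z_{ij}^\top\delta)^2\le Ch,
\end{equation}
and the same holds for $z'$. Put $t_{ij}=\mu_i+z_{ij}^\top\delta^\mu$, $t'_{ij}=\mu_j+z_{ij}'^\top\delta^\mu$, and
\[
S(u)=\frac1{2m}\sum_{i,j}B_{ij}\{\wh\psi(e_i+t_{ij})-\wh\psi(e_j+t'_{ij})\}.
\]
Outside an event of probability $Cpe^{-c/h}$ that does not depend on $\tau$, the contribution of fold $k$ to $\wh R_n(\tau)$ is $S\{g(\tau)/\sqrt n\}$. By \eqref{basic}, \eqref{z} and Lemma \ref{pilot}(iii),
\begin{equation}\label{t}
\max_{ij}|t_{ij}-z_{ij}^\top\delta|\le C\sqrt h,\qquad\langle(t-z^\top\delta)^2\rangle\le C,\qquad\E t_{ij}^2\le Ch,
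\end{equation}
and the same holds for $t'$ and $z'$.

\emph{Step 1: the errors in fold $k$.} By \eqref{orth},
\[
S(u)-\sum_ib_i\psi(e_i)=\frac1{2m}\sum_{i,j}B_{ij}\{\wh\psi(e_i+t_{ij})-\psi(e_i)\}
-\frac1{2m}\sum_{i,j}B_{ij}\{\wh\psi(e_j+t'_{ij})-\psi(e_j)\}.
\]
Given also the signs $\sigma$ in the four folds, the first term is a sum over $i$ of independent variables. By the Cauchy--Schwarz inequality in $j$ and \eqref{score}, its variance is at most $\langle B^2(\eta+L|t|)^2\rangle/4$. The second term is treated in the same way. Thus \eqref{t} gives
\begin{equation}\label{s1}
\E\Big\{S(u)-\sum_ib_i\psi(e_i)-\tfrac12\big\langle B\{\Psi(t)-\Psi(t')\}\big\rangle\Big\}^2\le C(\eta+L\sqrt h)^2\|u\|^2.
\end{equation}

\emph{Step 2: the linear term and the alternative.} Let $\Lambda(s)=\Psi(s)-\Psi(0)-\Psi'(0)s$, so that $|\Lambda'(s)|\le L|s|$. Since
\[
t_{ij}-t'_{ij}=\mu_i-\mu_j-x_i^\top\delta_2^\mu+x_j^\top\delta_4^\mu,
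\]
the relations \eqref{orth} yield
\[
\tfrac12\big\langle B\{\Psi(t)-\Psi(t')\}\big\rangle=\Psi'(0)\sum_ib_i\mu_i+\tfrac12\big\langle B\{\Lambda(t)-\Lambda(t')\}\big\rangle.
\]
Replacing $\Psi'(0)$ by $\lambda$ costs at most $C\eta\|u\|$. Define $Q(d)=\langle B\Lambda(z^\top d)\rangle$ and $\wt Q(d)=\langle B\Lambda(z'^\top d)\rangle$. The mean value theorem, the Cauchy--Schwarz inequality and \eqref{t} give
\begin{equation}\label{s2}
\E\{\langle B\Lambda(t)\rangle-Q(\delta)\}^2\le CL^2\,\E\big\langle B^2(|z^\top\delta|+C\sqrt h)^2\big\rangle\le CL^2h\|u\|^2.
\end{equation}
The same bound holds for $\langle B\Lambda(t')\rangle-\wt Q(\delta)$.

\emph{Step 3: the nonlinear term.} The blocks of $\delta$ are independent and symmetric, and $\wt Q(\delta)=Q(\delta_1,-\delta_2,\delta_3,-\delta_4)$. So $Q(\delta)$ and $\wt Q(\delta)$ have the same law. Their means, which may be large, cancel, and
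\[
\E\{Q(\delta)-\wt Q(\delta)\}^2\le4\,\mathrm{Var}\,Q(\delta).
\]
To bound the variance, write $Q(\delta+\Delta_l)-Q(\delta)=\nabla Q(\delta)^\top\Delta_l+\vartheta_l$, where $|\vartheta_l|\le\frac L2\langle|B|(z^\top\Delta_l)^2\rangle$. Lemma \ref{pilot}(ii), \eqref{z} and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_l\{\nabla Q(\delta)^\top\Delta_l\}^2&\le C\|\nabla Q(\delta)\|^2\le CL^2\langle B^2(z^\top\delta)^2\rangle,\\
\sum_l\vartheta_l^2&\le L^2\sum_l\langle B^2(z^\top\Delta_l)^2\rangle\,\|\Delta_l\|^2\le CL^2h^2\|u\|^2.
\end{align*}
Hence $\mathrm{Var}\,Q(\delta)\le CL^2h\|u\|^2$ by (I3). Together with \eqref{s1} and \eqref{s2}, this proves the conditional bound
\begin{equation}\label{s3}
\E\Big|S(u)-\sum_{i\in I_k}b_i\{\psi(e_i)+\lambda\mu_i\}\Big|\le C(\eta+L\sqrt h)\|u\|.
\end{equation}

\emph{Step 4: the weights.} Let $y=Mu$. Then $b=y_{I_k}-H_ky_{I_k}$. On the event $\mathcal E$ that the first inequality in \eqref{gram} holds, $\|H_ky_{I_k}\|^2\le12\|\sum_{i\in I_k}w_iy_i\|^2$. Since $\sum_{i\le n}w_iy_i=0$ and the fold labels are independent,
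\[
\E\Big\|\sum_{i\in I_k}w_iy_i\Big\|^2\le\E\sum_l\|w_ly_l+w_{l'}y_{l'}\|^2\le2h\|u\|^2.
\]
The errors are independent of the split, so
\begin{equation}\label{s4}
\E\Big[1_{\mathcal E}\Big|\sum_{i\in I_k}(b_i-y_i)\{\psi(e_i)+\lambda\mu_i\}\Big|\Big]\le C\sqrt h\|u\|.
\end{equation}

\emph{Step 5: uniformity in $\tau$.} The expressions inside the absolute values in \eqref{s3} and \eqref{s4} are linear in $u$. Let $\tau_1=\min\Gamma$ and $u^s_i=n^{-1/2}I(Z_i\le s)$. Then $g(\tau)/\sqrt n=g(\tau_1)/\sqrt n-\int_{\tau_1}^\tau u^s\,ds$. Every linear functional $\mathcal L$ therefore satisfies
\[
\sup_\Gamma|\mathcal L\{g(\tau)/\sqrt n\}|\le|\mathcal L\{g(\tau_1)/\sqrt n\}|+\int_\Gamma|\mathcal L(u^s)|\,ds.
\]
The vectors on the right have bounded norms. So \eqref{s3} and \eqref{s4} hold for $u=g(\tau)/\sqrt n$ with the supremum inside the expectation and a constant in place of $\|u\|$. Apply Markov's inequality, conditionally in the case of \eqref{s3}, and sum over the six folds. By \eqref{lead} and Lemmas \ref{split} and \ref{pilot}, the result follows.
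\end{proof}

\medskip\noindent\textbf{Proof of Theorem \ref{main}.}
By (A4), $pe^{-c/h}\to0$. It remains to check the conditions of Lemma \ref{general}. Fix a fold and omit its index. Lemmas \ref{split} and \ref{pilot} and \eqref{basic} give
\[
m^{-1}=O_P(h),\qquad D^2:=m^{-1}\sum_j(\wh e_j-e_j)^2=O_P(h).
\]

\emph{Case (a).} A density with Lipschitz constant $C_1$ is bounded by $\sqrt{C_1}$. Here $\Psi'(s)=\sqrt{12}\,m^{-1}\sum_jf(\wh e_j-s)$. This function has a bounded Lipschitz constant, and $\Psi'(0)-\lambda=O_P(D+m^{-1/2})$.

Let $U_{(1)}\le\dots\le U_{(m)}$ be the ordered values of $F(\wh e_j-s)$. The substitution $u=F(x)$ gives the Cram\'er--von Mises formula
\[
\|\wh F(\cdot+s)-F\|_f^2=\frac1{12m^2}+\frac1m\sum_j\Big(U_{(j)}-\frac{2j-1}{2m}\Big)^2.
\]
Let $V^2$ be the same expression computed from the $F(e_j)$, so that $\E(V^2\mid m)=1/(6m)$. Sorting is a contraction in Euclidean norm. Hence $\|\wh F(\cdot+s)-F\|_f\le V+\|f\|_\infty(D+|s|)$ for all $s$. Lemma \ref{general} applies with $L=O(1)$ and $\eta=O_P(\sqrt h)$.

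\emph{Case (b).} Let $f_\omega=f*\varkappa_\omega$. First replace the $\wh e_j$ by the $e_j$, and then integrate by parts against the empirical process of the $e_j$. This gives
\begin{equation}\label{kde}
\|\wh f^{(r)}-f_\omega^{(r)}\|_\infty=O_P(D\omega^{-r-2}+m^{-1/2}\omega^{-r-1})=O_P(\sqrt h\,\omega^{-r-2})
\end{equation}
for $r=-1,0,1$, where $r=-1$ denotes the distribution function. As $F$ is uniformly continuous, $\|\wh\psi-\psi\|_\infty=o_P(1)$. Moreover, $\Psi'(0)=\sqrt{12}\int\wh ff\to\lambda$ in probability, by \eqref{kde} and because $f_\omega\to f$ in $L^2$. The first two derivatives of $\wh\psi$ are bounded by $C\omega^{-2}$. Lemma \ref{general} applies with $\eta=o_P(1)$ and $L\sqrt h=O(h^{3/10})$.

\emph{Case (c).} The logistic density satisfies $|\varkappa^{(r)}|\le C\varkappa$ for $r\le3$. Hence $\|\wt\psi^{(r)}\|_\infty\le C\omega^{-r-1}$ for $r\le2$. The same bounds hold for $\psi_\omega=-f_\omega'/(f_\omega+\omega)$. By \eqref{kde},
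\[
\|\wt\psi-\psi_\omega\|_\infty\le\omega^{-1}\|\wh f'-f_\omega'\|_\infty+C\omega^{-2}\|\wh f-f_\omega\|_\infty=O_P(\sqrt h\,\omega^{-4})=o_P(1).
\]

We next show that $\|\psi_\omega-\psi_0\|_f\to0$, where $\psi_0=-f'/f$. Put $s=\sqrt f$ and $s_\omega=\sqrt{f_\omega}$. Then $s_\omega\to s$ in $L^2$, and $\|s_\omega'\|_2\le\|s'\|_2$ by convexity of Fisher information. So $s_\omega'\to s'$ weakly in $L^2$, and the norm bound makes the convergence strong. Jensen's inequality gives $s_\omega\ge s*\varkappa_\omega$, so
\[
\|(s-s_\omega)_+\|_2\le\|s-s*\varkappa_\omega\|_2=o(\omega).
\]
The last step follows from Plancherel's theorem and dominated convergence, since $s'\in L^2$ and $\varkappa$ has mean zero. Now
\[
\psi_\omega s=-2\theta_\omega s_\omega'+\psi_\omega(s-s_\omega)_+,\qquad
\theta_\omega=\frac{f_\omega}{f_\omega+\omega}\min(1,s/s_\omega)\in[0,1].
\]
We have $\theta_\omega\to1$ where $f>0$, and $s'=0$ almost everywhere on $\{f=0\}$. Thus $\psi_\omega s\to-2s'=\psi_0s$ in $L^2$, as claimed.

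It follows that $\|\wt\psi-\psi_0\|_f=o_P(1)$. The difference between $\wh{\mathcal I}^{1/2}$ and $\{m^{-1}\sum_j\psi_0(e_j)^2\}^{1/2}$ is at most
\[
\|\wt\psi-\psi_\omega\|_\infty+C\omega^{-2}D+\Big\{m^{-1}\sum_j(\psi_\omega-\psi_0)^2(e_j)\Big\}^{1/2}=o_P(1).
\]
So $\wh{\mathcal I}\to\mathcal I(f)$ and $\|\wh\psi-\psi\|_f\to0$ in probability. Integration by parts gives $\Psi'(0)=\int\wh\psi\psi_0f\to\mathcal I(f)^{1/2}$. Lemma \ref{general} applies with $\eta=o_P(1)$ and $L\sqrt h=O_P(\sqrt h\,\omega^{-3})=o_P(1)$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{test}.}
Let $X_n(\tau)=n^{-1/2}\sum_i\psi(e_i)c_i(\tau)$. Both $X_n$ and $G_n$ have continuous paths and covariance $K_n$. Their variances are bounded, and their increments have variance at most $(\tau-\tau')^2$. So both are tight in $C(\Gamma)$, and the $K_n$ are equicontinuous.

Every subsequence has a further subsequence along which $\lambda$, $\gamma$ and $\tau_0$ converge and $K_n\to K\not\equiv0$ uniformly. By \eqref{basic} and Lindeberg's theorem, $X_n+q_n$ and $G_n+q_n$ then converge weakly to $G+q$. Here $G$ is centred Gaussian with covariance $K$, and $q$ is a multiple of a section of $K$. By Theorem \ref{main}, $\wh R_n$ has the same limit.

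The law of $\sup|G|$ can have an atom only at the left end of its support (Tsirelson, 1975). That point is $0$, since a centred Gaussian law on $C(\Gamma)$ charges every ball about the origin. It is not an atom, because $K\not\equiv0$. As $q$ lies in the Cameron--Martin space of $G$, the law of $\sup|G+q|$ has no atoms either. P\'olya's theorem completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{eff}.}
Compare the null point $\xi=0$ with the alternative in which $W\xi=-H\mu$. Under the latter, $Y=M\mu+e$. We have $\|M\mu\|^2=\gamma^2K_n(\tau_0,\tau_0)$, and $\|M\mu\|_\infty\to0$ by \eqref{basic}. Pass to a subsequence along which $\mathcal I(f)\|M\mu\|^2\to v^2$. Under the null, the log likelihood ratio converges in law to $N(-v^2/2,v^2)$ (H\'ajek and \v Sid\'ak, 1967, Section VI.2). The Neyman--Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(v-z_\alpha)$. The stated test attains the bound by \eqref{rep} and Lindeberg's theorem. \qed

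\section*{Appendix B}

This appendix proves the results of Section 3.

\medskip\noindent\textbf{Proof of Theorem \ref{fail}.}
Let $n=4mG$ with $G\asymp n^a$. Form groups $0,1,\dots,G$, each with a positive and a negative half. The halves of group $0$ have size $mG$, and all other halves have size $m$. Let $s_i=\pm1$ indicate the half containing $i$. The design has an intercept and one column for each group, equal to $s_i$ on that group and zero elsewhere. The column of group $0$ is $Z$. Then $p=G+2$ and $h=1/n+1/(2m)$.

Take $\xi=0$. The Wilcoxon fit minimizes $\sum_{i<j}|r_i-r_j|$, where $r_i=e_i-s_id_g$ in group $g$. Let $\wh F$ be the empirical distribution function of the fitted residuals. Almost surely the differences $e_i-e_j$, $i\ne j$, are distinct and nonzero. So there are no ties within a half, and there is at most one between any two halves. However ties are broken, the sum of $|\mathrm{rank}_i-n\wh F(r_i)|$ over a half is therefore $O(G)$. For the same reason, the subgradient condition for $d_g$ gives
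\begin{equation}\label{foc}
\sum_{i\in\text{group }g}s_i\wh F(r_i)=O(G/n)=O(1/m).
\end{equation}

Put $\ell_0=(\log n/n)^{1/2}$, and $\ell_g=\ell=(\log n/m)^{1/2}$ for $g\ge1$. Since $1/2<a<1$, both $\ell_0$ and $\ell^{5/2}$ are $o(1/m)$. The Gumbel density $f=-F\log F$ has bounded derivatives, and
\[
\E f(e_1)=\tfrac14,\qquad\E f'(e_1)=0,\qquad\mathrm{Cov}\{F(e_1),f(e_1)\}=\tfrac19-\tfrac18=-\tfrac1{72}.
\]
Let $U_g$ and $V_g$ be the averages of $s_iF(e_i)$ and $s_if(e_i)$ over group $g$. The Dvoretzky--Kiefer--Wolfowitz and Bernstein inequalities, with union bounds, show that the following hold uniformly in $g$ with probability tending to one.
\begin{itemize}
\item The empirical distribution function of the errors in either half of group $g$ is within $O(\ell_g)$ of $F$. That of all errors outside group $0$ is within $O(\ell_0)$ of $F$.
\item For $g\ge1$, the deviation from $F$ in either half oscillates by $O(\ell^{3/2})$ over intervals of length $O(\ell)$. (Take the union bound over intervals with endpoints $F^{-1}(j/n)$.)
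\item For $g\ge1$, the variables $U_g$, $V_g$ and the group averages of $f(e_i)-1/4$ and $f'(e_i)$ are $O(\ell)$.
\end{itemize}

Divide \eqref{foc} by the size of a half and integrate by parts. The first property gives
\[
\int\{F(t+|d_g|)-F(t-|d_g|)\}\,d\wh F(t)=O(\ell_g).
\]
The integrand is nonnegative, so we may keep only the positive half of group $0$, which has mass $1/4$. For $g=0$ this yields $P(0<e_1-e_2<t)=O(\ell_0)$ at $t=2|d_0|$, so $d_0=O(\ell_0)$. The residuals in each half of group $0$ thus have empirical distribution function within $O(\ell_0)$ of $F$. The same argument then gives $d_g=O(\ell)$ for all $g\ge1$.

Since $F(t+d_g)+F(t-d_g)-2F(t)=O(\ell^2)$, the first two properties imply $\|\wh F-F\|_\infty=O(\ell^{3/2})$. Replace $\wh F$ by $F$ in \eqref{foc} and expand. This gives $d_g=4U_g+O(\ell^{3/2})$ for $g\ge1$. A second expansion gives
\[
\frac1{2m}\sum_{i\in\text{group }g}\{F(r_i)-F(e_i)\}=-d_gV_g+O(\ell^3)=-4U_gV_g+O(\ell^{5/2}).
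\]
The products $U_gV_g$ are independent, with mean $-1/(144m)$ and variance $O(m^{-2})$. Groups $1,\dots,G$ contain half of the sample, so
\[
\int F\,d\wh F=\frac12+\frac{1+o_P(1)}{72m}.
\]
The average of $\mathrm{rank}_i/(n+1)$ over the $n/4$ observations with $Z_i=-1$ is
\[
\int\wh F\,dF+O(\ell_0)=1-\int F\,d\wh F+O(\ell_0).
\]
Since $g_i(0)=-I(Z_i=-1)$, we obtain $R_n(0)=\{1+o_P(1)\}\sqrt{12n}/(288m)$. As $1/m=4G/n$, this is the assertion. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{lev}.}
Take $G=\lfloor n/(2m)\rfloor$ disjoint groups of size $m$, on which $Z_i=0$, and let $1_g$ be the indicator vector of group $g$. Divide the other observations as evenly as possible among $Z_i=-1,0,1$. The columns of $W$ are $1$, $Z$ and
\[
X^g=1_g+\epsilon_nZ_+,\qquad g=1,\dots,G.
\]
For $\epsilon_n=0$ and large $n$, the design has full rank, $h=1/m$ and $K_n(0,0)\to1/36$. By continuity we may choose $\epsilon_n\in(0,1]$ so that the rank is unchanged and the hat matrix moves by at most $1/n$ in norm. This design has the stated properties.

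Let $e_i=S_i\zeta_i$, where the $\zeta_i$ are independent standard normal variables and the scales $S_i\ge1$ are independent of them and i.i.d. We require
\[
P(S_i\ge1/\epsilon_n)\ge\varpi_n:=n^{-1/(2m)}.
\]
Any such normal mixture has $\|f'\|_\infty\le1$ and $\mathcal I(f)\le1$. In general, let $S_i=1/\epsilon_n$ with probability $\varpi_n$ and $S_i=1$ otherwise. Since $m=O(\log n)$, $\varpi_n$ stays away from $1$ and (A3) holds. If $m=o(\log n)$, then $\varpi_n\to0$ and one law serves for all $n$. Indeed, take a finite random integer $J\ge1$ with $P(J\ge n)\ge\varpi_n$ for every $n$, and give $S_i$ the law of $\max_{j\le J}1/\epsilon_j$.

With probability at least $1-\exp(-G/\sqrt n)\to1$, some group has all its scales at least $1/\epsilon_n$. Condition on such scales, and let $g$ be the first such group. Give $\xi$ the prior $N(0,\epsilon_n^{-2}I)$ under both hypotheses. With $\theta=\gamma/(\epsilon_n\sqrt n)$, we have $\mu=\theta(X^g-1_g)$. Under the alternative, therefore,
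\[
Y=W(\xi+\theta\iota_g)+(e-\theta1_g),
\]
where $\iota_g$ is the basis vector of the coefficient of $X^g$. Given the scales, $(\xi,e)$ is Gaussian. The shift $(\theta\iota_g,-\theta1_g)$ has Mahalanobis length at most $|\gamma|\sqrt{(m+1)/n}\to0$. So the two marginal laws of $Y$ have total variation distance tending to zero. The average power under the prior is at most $\alpha+o(1)$, and so is the minimum power. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{rate}.}
Let $b=c(\tau)/\sqrt n$ and $X(y)=\sum_ib_i\psi(y_i)$. Put $e'=Me+H\wt e$, with $\wt e$ an independent copy of $e$. Then $e'$ is standard normal and $\mathrm{Cov}(e,e')=M$. By invariance, $S(e)=S(e')$ when the same randomization is used. It suffices to show that $D=X(e)-X(e')$ satisfies $P(|D|\ge c\ell)\ge c$ for an absolute constant $c>0$. We may assume $\ell>0$.

Let $a_r$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Then $\sum_{r\ge1}a_r^2=1$ and $a_1^2=3/\pi$. With $\circ$ denoting the entrywise product,
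\[
\E D^2=2\sum_{r\ge1}a_r^2\big(\|b\|^2-b^\top M^{\circ r}b\big).
\]
The term $r=1$ vanishes. For $r\ge2$, Schur's product theorem gives $M^{\circ r}\preceq I\circ M^{\circ(r-1)}\preceq\mathrm{diag}(1-h_{ii})$. Hence $\E D^2\ge2(1-3/\pi)\ell^2$.

For a smooth Lipschitz function $Q$ and independent standard normal vectors $y,y'$, we have $\E\{Q(y)-Q(y')\}^4\le3(\pi/2)^4\E\|\nabla Q(y)\|^4$ (Pisier, 1986, Theorem 2.2 and its proof). Apply this, given $Me$, to $y\mapsto X(Me+Hy)$. Let $H_i$ be the $i$th column of $H$. Since $Hb=0$,
\[
\E D^4\le C\,\E\Big\|\sum_ib_i\{\psi'(e_i)-\E\psi'(e_i)\}H_i\Big\|^4\le C\ell^4.
\]
The last step holds because the summands are independent and centred, with norms at most $C|b_i|\sqrt{h_{ii}}$. The Paley--Zygmund inequality for $D^2$ completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P.J., 1982. On adaptive estimation. Ann. Statist. 10, 647--671.

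Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Cho, H., Li, H., 2026. Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.

Guan, L., 2024. A conformal test of linear models via permutation-augmented regressions. Ann. Statist. 52.

H\'ajek, J., \v Sid\'ak, Z., 1967. Theory of Rank Tests. Academia, Prague.

Hansen, B.E., 2017. Regression kink with an unknown threshold. J. Bus. Econom. Statist. 35, 228--240.

Huber, P.J., 1973. Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Statist. 1, 799--821.

Lei, L., Bickel, P.J., 2021. An assumption-free exact test for fixed-design linear models with exchangeable errors. Biometrika 108, 397--412.

Lei, L., Bickel, P.J., El Karoui, N., 2018. Asymptotics for high dimensional regression M-estimates: fixed design results. Probab. Theory Related Fields 172, 983--1079.

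Mackey, L., Jordan, M.I., Chen, R.Y., Farrell, B., Tropp, J.A., 2014. Matrix concentration inequalities via the method of exchangeable pairs. Ann. Probab. 42, 906--945.

Mammen, E., 1989. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. Ann. Statist. 17, 382--400.

McCarthy, P.J., 1969. Pseudo-replication: half samples. Rev. Int. Statist. Inst. 37, 239--264.

Muggeo, V.M.R., 2003. Estimating regression models with unknown break-points. Stat. Med. 22, 3055--3071.

Newey, W.K., Robins, J.M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 167--241.

Portnoy, S., 1985. Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Ann. Statist. 13, 1403--1417.

Qu, Z., 2008. Testing for structural change in regression quantiles. J. Econometrics 146, 170--184.

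Schick, A., 1987. A note on the construction of asymptotically linear estimators. J. Statist. Plann. Inference 16, 89--105.

Slab\'y, A., 2001. Limit theorems for rank statistics detecting gradual changes. Comment. Math. Univ. Carolin. 42, 591--600.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389--434.

Tsirelson, V.S., 1975. The density of the distribution of the maximum of a Gaussian process. Theory Probab. Appl. 20, 847--856.

Tu, J., Wu, S., Zhang, Y., Zhou, W.-X., 2026. Generalized rank regression. arXiv:2605.23318.

Yuan, F., Akerlof, C.W., 2008. Astronomical image subtraction by cross-convolution. Astrophys. J. 677, 808--812.

Zhang, F., Li, Q., 2016. Robust bent line regression. arXiv:1606.02234.

Zhong, W., Wan, C., Zhang, W., 2022. Estimation and inference for multi-kink quantile regression. J. Bus. Econom. Statist. 40. arXiv:2006.07924.

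\endgroup
\end{document}
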